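# Belief Merging by Reliability Assessment: Which Rules Always Have a Fixpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reliability of sources is unknown, it can be assumed, used for merging, and retained only if the result confirms it. This method works only if some assumption always survives, which was known for a few specific rules. This article characterizes the rules with this property in three settings.

The first has arbitrary formulae, integrity constraints, a merger that adds one cost per source, and a check that survives the removal or duplication of sources. The property holds exactly when the check admits a Bayesian estimate of reliability. Liberatore's weighted merge does not.

The second has literals only and no constraints, so that merging is a weighted vote. The weights of a source depend on its proportions of right and wrong literals and lie between two positive constants; no continuity is assumed. The property holds exactly when the votes are the slopes of a potential or are isotone. Otherwise, if the weights respond to accuracy, deciding whether an assumption survives is NP-hard.

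The third has constraints and qualitative mergers such as maxsets, with each source assessed separately. The property holds exactly when a lexicographic potential exists.

## 1 Introduction

Two laboratories file two reports each about a sample, which is known to be either substance $I$ or substance $J$. If it is $I$, the reports of the first laboratory contain 2 and 2 errors, and those of the second 0 and 3. If it is $J$, the figures are exchanged. An analyst gives each laboratory a weight and selects the substance with the least weighted number of errors. She then verifies the weights: the laboratory whose worst report is better should have the larger one.

Favoring the first laboratory selects $J$, which makes the second look better. Favoring the second selects $I$, which makes the first look better. Equal weights select both substances, and neither rates the laboratories the same. Every assumption refutes itself.

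The analyst is following the weighted merge of Liberatore [12], one of several implementations of a general principle: assume the reliability of the sources, merge, and check the assumption against the result. An assumption confirmed by some result is *weakly stable*. Liberatore proves that one always exists when merging by maxsets with two classes, three classes or two percentage bounds. He observes that existence seems not to depend on the implementation, and rules out any implementation that lacks it.

The example shows that existence does depend on the implementation, and raises the question of which implementations have it. The same question arises in truth discovery and crowdsourcing, where algorithms alternate a weighted vote with a new estimate of the weights [10, 11]. Without a stable assumption, such an iteration has no fixpoint to reach.

One sufficient condition is familiar: merging and assessment may both optimize the same function. This article proves converses. In each of the three settings considered, a rule that always has a fixpoint must come from such a function, whether or not it was designed that way. There is one exception, which occurs only for literals and is identified exactly.

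## 2 Summary

Section 3 defines mergers, checks and stability.

Section 4 concerns additive mergers, arbitrary formulae and integrity constraints:

- weakly stable assessments always exist if and only if the check admits a Bayesian assessment of every finite set of records (Theorem 1);
- when each source is assessed separately, strongly stable assessments always exist if and only if the assessor is strictly Bayesian (Theorem 1);
- if the assessor uses only proportions, and costs add over formulae and penalize errors, existence for two sources implies existence for any number (Theorem 2).

Section 5 contains the main technical result, Theorem 3. It concerns sources of literals without constraints, assessors that use only proportions, and weights between two positive constants:

- weakly stable assessments always exist if and only if the assessor has a potential or is isotone;
- for every other assessor that is responsive, deciding existence is NP-hard.

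Section 6 drops additivity. For mergers that respect the unanimous preference of two groups of sources, existence is equivalent to a lexicographic potential (Theorem 4). This settles maxsets under constraints for any number of classes.

## 3 Sources, records and checks

A *source* is a finite, nonempty, consistent set of propositional formulae. Each formula has a *kind* from a fixed finite set $K$, such as its polarity or the confidence with which it is stated. A single kind gives the setting of [12]. A *scenario* is a list of sources $S_1,\dots,S_n$, possibly with repetitions, together with a satisfiable integrity constraint $\mu$.

The distance $d(I,F)$ from a model to a formula is either the Hamming distance or the drastic distance, which is 0 if $I\models F$ and 1 otherwise. The *record* $r_i(I)$ is the multiset of pairs (kind of $F$, $d(I,F)$) for $F\in S_i$. The *shape* $\sigma(r)$ of a record is its multiset of kinds. The shape depends on the source but not on the model.

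**Definition 1.** An *additive merger* consists of a set $T$ of reliability levels and a real cost $c(t,r)$ for each level and record. An *assessment* gives each source $S_i$ a level $t_i$. It *selects* the models of $\mu$ that minimize $\sum_i c(t_i,r_i(I))$.

The costs *add over formulae* if $c(t,r)=\sum_{(k,d)\in r}c(t,k,d)$.

**Definition 2.** A *check* is a family of finite sets of pairs (level, record), closed under subsets. An assessment *agrees* with $I$ if $\{(t_i,r_i(I))\mid 1\le i\le n\}$ is in the family. It is *weakly stable* if it agrees with some model it selects, and *strongly stable* if it agrees with all of them.

An *assessor* is a function $a$ from records to levels. Its check requires $t_i=a(r_i(I))$ for every $i$. It is *proportional* if multiplying all multiplicities in a record by the same positive integer leaves the level unchanged. Fixed percentage bounds define proportional assessors. The flexible bounds of [12] and the comparison made by the analyst are checks that do not come from an assessor.

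The following lemma is a variant of [14, Lemma 6].

**Lemma 1.** Prescribe the kinds of the formulae of each source, and their distances from each of finitely many models. Some scenario has these kinds and distances, and its constraint has no other models.

*Proof.* Let each formula be a sufficiently long conjunction of variables that occur in no other formula. Every source is then consistent. Let each model falsify as many variables of each formula as the prescribed distance. Additional variables make the models distinct, and $\mu$ is their disjunction. ∎

## 4 Sources of arbitrary formulae

**Definition 3.** Let $R$ be a finite set of records. A function $a:R\to T$ is *Bayesian* if there are penalties $b(t,\sigma)\in\mathbb R\cup\{+\infty\}$ such that, for every $r\in R$, the quantity
$$c(t,r)+b(t,\sigma(r))$$
is finite and minimal at $t=a(r)$. It is *strictly Bayesian* if the penalties can be chosen so that $a(r)$ is the only minimizer.

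The name has the following justification. Fix a finite alphabet and count formulae up to equivalence. Suppose that, when $I$ is true, a source of level $t$ provides each set of formulae of shape $\sigma$ with probability $e^{-c(t,r(I))}/Z(t,\sigma)$. The constant $Z$ does not depend on $I$, since negating variables preserves distances. Under the prior proportional to $Ze^{-b}$, the level $a(r)$ is a most probable one given $r$.

The *graph* of $a$ has the nodes $R$. For every two records $r$ and $s$ of the same shape, it has an edge from $r$ to $s$ of length
$$\ell(r,s)=c(a(r),s)-c(a(r),r).$$
The next lemma is the cyclic monotonicity argument of Rockafellar [17] and Rochet [16].

**Lemma 2.** The function $a$ is Bayesian if and only if its graph has no negative cycle. It is strictly Bayesian if and only if every cycle that meets two different levels is positive.

*Proof.* If $a$ is Bayesian, let $\varphi(r)$ be the minimum in Definition 3. Then
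$$\varphi(s)\le\varphi(r)+\ell(r,s).\tag{1}$$
In the strict case the inequality is strict whenever $a(r)\ne a(s)$. Summing along a cycle proves one direction of both claims.

Conversely, if no cycle is negative, let $\varphi(s)$ be the least length of a walk ending in $s$. It satisfies (1). If $t$ is the level of some record of shape $\sigma$, set
$$b(t,\sigma)=\max\{\varphi(s)-c(t,s)\mid s\in R,\ \sigma(s)=\sigma\}.$$
Otherwise set $b(t,\sigma)=+\infty$. By (1), the maximum for $t=a(r)$ and $\sigma=\sigma(r)$ is attained at $s=r$. Therefore
$$c(a(r),s)+b(a(r),\sigma)=\varphi(r)+\ell(r,s)\ge\varphi(s),$$
with equality when $r=s$. This proves that $a$ is Bayesian.

For the strict claim, note that a cycle within one level has length zero. Before computing $\varphi$, shorten every edge between different levels by an amount small enough to create no negative simple cycle. Then (1) is strict on these edges. ∎

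**Theorem 1.** Fix an additive merger and a check.

1. Every scenario has a weakly stable assessment if and only if, for every finite set $R$ of records, the check contains $\{(a(r),r)\mid r\in R\}$ for some Bayesian $a:R\to T$.
2. If the check is that of an assessor, every scenario has a strongly stable assessment if and only if the assessor is strictly Bayesian on every finite set of records.

*Proof.* For sufficiency, let $R$ contain the records of all sources in all models of $\mu$. Take a Bayesian $a$ as in the statement, and let $\varphi(r)$ be the minimum in Definition 3. Choose a model $I$ of $\mu$ that minimizes $\sum_i\varphi(r_i(I))$. Set $t_i=a(r_i(I))$, and let $b_i$ be the corresponding penalty. This assessment agrees with $I$ because the check is closed under subsets. For every model $J$ of $\mu$,
$$\sum_i\big(c(t_i,r_i(J))+b_i\big)\ \ge\ \sum_i\varphi(r_i(J))\ \ge\ \sum_i\varphi(r_i(I))\ =\ \sum_i\big(c(t_i,r_i(I))+b_i\big).$$
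Hence $I$ is selected. If $J$ is also selected, the first inequality is an equality term by term. In the strict case this forces $t_i=a(r_i(J))$ for every $i$, which is strong stability.

For necessity, let $R=\{s_1,\dots,s_n\}$. Lemma 1 gives a scenario with one model $I_\pi$ for each shape-preserving permutation $\pi$ of $R$, where $r_i(I_\pi)=\pi(s_i)$. Take a weakly stable assessment and a selected model $I_\pi$ that it agrees with. Define $a(\pi(s_i))=t_i$. The check contains the pairs $(a(r),r)$.

Permuting the records along a simple cycle of the graph of $a$ gives another model of $\mu$. Its cost minus that of $I_\pi$ is the length of the cycle. No cycle is therefore negative, and $a$ is Bayesian by Lemma 2.

If the assessment is strongly stable, a cycle of length zero gives another selected model, with which the assessment must agree. For an assessor, this means that all records on the cycle have the same level. Lemma 2 applies again. ∎

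Weighted merge has positive integers as levels and $c(t,r)=t|r|$, where $|r|$ is the sum of the distances in $r$. Its check is based on a real score $\rho(r)$ and requires that $t_i>t_j$ if and only if $\rho(r_i(I))<\rho(r_j(I))$. In [12] the score is the maximum distance, and the average is mentioned as an alternative.

**Corollary 1.** Weighted merge has weakly stable weights in every scenario if and only if $|r|<|s|$ implies $\rho(r)\le\rho(s)$ for records of the same shape. The maximum distance fails this condition. With the average distance, even strongly stable weights always exist.

*Proof.* The cycle through $r$ and $s$ has length $(a(r)-a(s))(|s|-|r|)$, which proves necessity. For sufficiency, let $a$ be a strictly decreasing function of $\rho$ on $R$. Within a shape, $a(r)$ and $|r|$ are oppositely ordered, so no cycle is negative by the rearrangement inequality.

The maximum fails on the distances $\{0,3\}$ and $\{2,2\}$. For the average, $a$ is a strictly decreasing function of $|r|$ within each shape. The rearrangement inequality is then strict on cycles that meet two levels. The assessment built in the proof of Theorem 1 is therefore strongly stable. ∎

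The scenario used for necessity has one source for each record. For proportional assessors, two sources reveal every failure.

**Theorem 2.** Let the costs add over formulae, with $c(t,k,0)<c(t,k,1)$ for all $t$ and $k$, and let the assessor be proportional. If every scenario with two sources has a weakly stable assessment, then every scenario has one.

*Proof.* Fix a kind $k$. Consider a record of that kind with a fraction $p$ of its formulae at distance 1 and the rest at distance 0. Let $t$ be its level and $w(p)=c(t,k,1)-c(t,k,0)$.

If $p<p'$ and $w(p)<w(p')$, take two such records of equal size, and two sources that exchange them between two models. The assessment that agrees with either model selects only the other, contrary to the hypothesis. Hence $w$ is nonincreasing, and $w^*=\lim_{p\uparrow1}w(p)$ exists and is at least $w(1)>0$.

Suppose that some records $s_1,\dots,s_h$ form a negative cycle. There are positive rationals $y_j$, with indices modulo $h$, such that
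$$\ell(s_j,s_{j+1})+w^*(y_j-y_{j+1})<0\quad\text{for all }j.\tag{2}$$
Indeed, real numbers can make every left side equal to the average edge length, and they can be translated and perturbed. Multiplying the $y_j$ and the records by a common denominator preserves (2) and makes the $y_j$ integers.

Take models $I_1,\dots,I_h$ and two sources. In $I_j$, the first source has record $s_j$. The second has $N$ formulae of kind $k$, of which $y_j$ are at distance 0 and the rest at distance 1. Under the assessment that agrees with $I_j$, the cost of $I_{j+1}$ minus that of $I_j$ tends to the left side of (2) as $N$ grows. For large $N$ no assessment is weakly stable, a contradiction. No cycle is negative, so Lemma 2 and Theorem 1 apply. ∎

## 5 Sources of literals

The counterexamples above use the constraint to remove unwanted models. Truth discovery usually has no constraint, and its sources state only atomic facts. A counterexample must then make every assignment unstable. This is harder, because a variable influences the weights of the sources that vote on it, and so tends to confirm whichever value it has.

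The following assumptions hold throughout this section:

- sources are sets of literals and $\mu$ is a tautology;
- each kind is used either for positive or for negative literals, and both cases occur;
- costs add over formulae and the assessor is proportional;
- the *weights* $c(t,k,1)-c(t,k,0)$ lie between two positive constants.

The *vote* of a source on a variable is the weight of its literal, negated if the literal is negative. A variable is *stable* in a model if it is true and its total vote is at least 0, or it is false and its total vote is at most 0. Here the levels are those the assessor gives in that model. A model is stable if all variables are. Since the cost is minimized variable by variable, a weakly stable assessment exists if and only if a stable model does.

A shape is now a vector $m$, where $m_k$ is the number of literals of kind $k$. Kinds with $m_k=0$ are dropped. A record is a vector $x$, where $x_k$ counts the *true variables* among those mentioned with kind $k$. Let $W^m_k(x)$ be the vote of a literal of kind $k$.

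Proportionality extends $W^m$ to all rational points of the box $B_m=\prod_k[0,m_k]$ by $W^m(x)=W^{Nm}(Nx)$. The superscript is omitted when clear, and $e_k$ denotes a unit vector.

**Definition 4.** In the first three conditions, $m$ ranges over all shapes and the points over the rational points of $B_m$. The assessor

- *has a potential* if there are functions $\Phi_m$ with $\Phi_m(x+\beta e_k)-\Phi_m(x)\ge\beta W_k(x)$ for all $k$ and all positive or negative $\beta$;
- is *isotone* if $W_l(x)\le W_l(y)$ whenever $x\le y$ and $x_l<y_l$;
- is *monotone* if each $W_k$ is nondecreasing in $x_k$;
- is *responsive* if it is monotone and, in some box, $W_k(x)<W_k(y)$ for two points that differ only in coordinate $k$ and satisfy $0<x_k<y_k<m_k$.

Monotonicity says that a kind does not lose weight when more literals of that kind are right. Isotonicity is stronger: making variables true pushes all votes towards true.

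The results of this section are that:

- a potential and isotonicity each guarantee a stable model;
- no other assessor guarantees one;
- for every other responsive assessor, deciding existence is NP-hard.

**Lemma 3.** If the assessor has a potential or is isotone, every scenario has a stable model.

*Proof.* Flipping an unstable variable strictly increases the sum of the potentials of the sources. A model that maximizes this sum is therefore stable.

In the isotone case, start with all variables false. While a false variable has a positive total vote, make it true. At the end all false variables are stable. A true variable had a positive total vote just before its flip. Since then, each source that mentions it with kind $l$ has moved from some $x$ to some $y\ge x$ with $y_l>x_l$. Its total vote is therefore still positive. ∎

### 5.1 Networks and gates

For the converse, scale the costs so that the weights lie in $[\gamma,1]$ with $\gamma>0$.

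A *network* is a finite set of sources with positive rational multiplicities, in which some variables are *fixed* to a value and the others are *free*. It becomes a scenario in two steps. First, the multiplicities are multiplied by a common denominator and realized by repetition. Second, each fixed variable receives enough one-literal sources to outweigh all its other votes. The stable models of the scenario correspond to the assignments in which all free variables are stable.

**Lemma 4.** If the assessor is not monotone, some scenario has no stable model.

*Proof.* After scaling a shape, monotonicity fails on a unit step. This gives a source with one free variable $z$, whose vote is $A$ when $z$ is false and $A'<A$ when $z$ is true.

Consider $N$ literals of one kind of the opposite polarity. Their votes satisfy $W(j+1)\le W(j)+1/N$ for some $j$. Add such a source, mentioning $z$ and having $j$ of its other variables fixed to true and the rest to false. Give it a multiplicity $\lambda\le1/\gamma$ such that $\lambda W(j)$ is within $(A-A')/4$ of $-(A+A')/2$.

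When $z$ is false, its total vote is positive. When it is true, its total vote is at most $-(A-A')/4+1/(\gamma N)$, which is negative for large $N$. ∎

Lemmas 5 to 9 assume that the assessor is monotone.

**Lemma 5.** For every finite set $U$ of variables, real $\theta$ and $\varepsilon>0$, some one-source network with free variables $U$ gives them, in every assignment, a common vote within $\varepsilon$ of $\theta$. Infinitely many multiplicities of this source work.

*Proof.* Take $N|U|$ literals of one kind whose polarity is the sign of $\theta$, either one if $\theta=0$. By monotonicity, the vote varies by at most $1/N$ over some interval of $|U|$ steps. Fix the variables outside $U$ so that the record stays in this interval. If $A$ is a vote in the interval and $N$ is large, every positive rational multiplicity close enough to $\theta/A$ works. ∎

Such a network is called a *bias*.

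**Definition 5.** A *gate* is a network whose free variables are divided into inputs, outputs and possibly internal variables, with the following properties.

1. In every assignment, all inputs receive the same vote.
2. Give the inputs a common value and the outputs arbitrary values. Then some assignment to the internal variables makes them all stable. In every such assignment, each output receives a vote within $1/10$ of $+1$ or $-1$.

In a *copier* the sign is $+$ when the inputs are true and $-$ when they are false. In an *inverter* the signs are exchanged. Every gate is required to be one or the other. Its *load* is the largest absolute vote on an input over all assignments. Its *fan-out* is the number of outputs divided by the number of inputs.

Surplus outputs of a gate can be removed by fixing them.

**Lemma 6.** For every $\varepsilon>0$ there is a $C$ with the following property. If $y_l>x_l$ and $W_l(y)\le W_l(x)-\varepsilon$, there is a gate of load at most $C$ and fan-out at least
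$$\frac{y_l-x_l}{C\max_{k\ne l}|y_k-x_k|}.$$
It has no internal variables, its outputs always receive equal votes, and it is an inverter if $x\le y$. Its numbers of inputs and outputs can be multiplied by any common positive integer.

*Proof.* By monotonicity, $x$ and $y$ differ in some coordinate other than $l$. Move from $x$ to $y$ by changing one such coordinate at a time, advancing coordinate $l$ by an equal share at each step. In some step, from $x'$ to $y'$ and changing coordinate $k$, the vote $W_l$ drops by at least $\varepsilon'=\varepsilon/|K|$.

Consider the two segments parallel to $e_l$ through $x'$ and $y'$, with coordinate $l$ in $[x'_l,y'_l]$. By monotonicity, $W_l\ge W_l(x')$ on the first and $W_l\le W_l(y')$ on the second. On each, $W_l$ varies by at most 1. Cut the interval into $\lceil80/\varepsilon'\rceil$ equal parts. On some part, both variations are at most $\varepsilon'/40$. This part defines a rectangle with $W_l$ within $\varepsilon'/40$ of a number $A$ on one side and of a number $A'\le A-\varepsilon'$ on the opposite side.

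Scale the shape by any factor that makes the corners integral. Take a source whose record ranges over this rectangle, with inputs of kind $k$, outputs of kind $l$, and all other variables fixed. Give it a multiplicity $\lambda$ close to $2/(A-A')$, and put on the outputs a bias close to $-\lambda(A+A')/2$.

When the inputs agree, the votes on the outputs differ from $\pm1$ by at most $1/20$ plus an arbitrarily small error. The load is at most $\lambda\le3/\varepsilon'$. The fan-out is the ratio of the sides of the rectangle. If $y'_k>x'_k$, true inputs give the lower vote. ∎

The assessor *amplifies* if it has gates of bounded load and arbitrarily large fan-out. Such gates make it possible to transmit a value with almost no effect on its origin.

A *kernel* of a directed graph is a set of nodes that contains a node exactly when it contains none of its successors. A directed triangle has no kernel. Deciding whether a kernel exists is NP-complete even when all in-degrees and out-degrees are at most two [3].

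**Lemma 7.** If the assessor amplifies and is not isotone, some scenario has no stable model, and deciding whether a scenario has one is NP-hard.

*Proof.* Apply Lemma 6 to a violation of isotonicity. It gives positive integers $\alpha$ and $C_0$ and, for every $s$, a *basic inverter* with $\alpha s$ inputs, $s$ outputs and load at most $C_0$.

A gate $G$ can be composed with basic inverters as follows. Scale its multiplicities by $\lambda$. Split its outputs into groups of size $\alpha s$, fixing any that are left over. Make each group the inputs of a basic inverter scaled by $\lambda'\le\lambda/(2C_0)$. Suppose that the inputs of $G$ agree and its internal variables are stable. Each output of $G$ then receives a vote of absolute value at least $0.9\lambda$ from $G$ and at most $\lambda/2$ from its inverter. It is therefore stable exactly when it has the value dictated by $G$.

Take first $s=1$, $\lambda'=1$, $\lambda=2C_0$, and distinct outputs for the basic inverters. This turns an inverter into a copier, changing its load and a large fan-out only by constant factors. Hence there are copiers of arbitrarily large fan-out and load at most some positive integer $C$.

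Now let $h=20CC_0$. Take one of these copiers with fan-out at least $h\alpha$, and let $s$ be its number of inputs. Compose it with $h$ basic inverters that share the same $s$ outputs, using $\lambda=1/(10C)$ and $\lambda'=1/h$. The result is an inverter $H$ with $s$ inputs, $s$ outputs and load at most $1/10$. Its outputs receive equal votes in every assignment.

Given a graph with the above degree bounds, create a block $U_u$ of $s$ variables for each node $u$. For each arc from $u$ to $v$, add a copy of $H$ with inputs $U_v$ and outputs $U_u$. Put on $U_u$ a bias within $1/10$ of $1-\delta$, where $\delta$ is the out-degree of $u$.

In every assignment, all variables of $U_u$ have the same total vote. Only finitely many multiplicities of the bias allow this vote to be zero. By Lemma 5 they can be avoided, by a choice that depends only on the degrees of $u$. In a stable model, the variables of each block therefore have a common value.

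Suppose that each block has a common value and all internal variables are stable. If $j$ successors of $u$ are true, the total vote on $U_u$ is within $1/2$ of
$$(1-\delta)+(\delta-2j)=1-2j.$$
Indeed, the bias and each of at most four gates contribute an error of at most $1/10$. The true blocks of a stable model thus form a kernel. Conversely, every kernel extends to a stable model by the second property of gates. The components come from a fixed finite list, so the reduction takes polynomial time. ∎

### 5.2 Slopes

The votes may be discontinuous, but many sources that share their free variables behave like a smoothed source.

Fix a shape $m$ whose box has dimension $\kappa$. The step functions $y\mapsto W(\lfloor ny\rfloor/n)$ are uniformly bounded. A subsequence therefore converges in the weak-* topology of $L^\infty(B_m)$ to some $V$. Fix one such $V$ for each shape.

A *slope matrix* is a matrix
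$$J_{lk}=\partial_k(V_l*\eta)(\xi),$$
where $\eta$ is a smooth, compactly supported probability density and $\xi-\operatorname{supp}\eta$ lies in the interior of $B_m$. Its diagonal is nonnegative: this holds for the step functions by monotonicity, and it passes to the limit.

**Lemma 8.** Let $J$ be a slope matrix and $\varepsilon>0$. Take finitely many variables, and give each a kind occurring in $J$. There is a network with these free variables in which all variables of kind $l$ receive the same vote, within $\varepsilon$ of $(Ju)_l$. Here $u$ counts the true free variables of each kind.

*Proof.* Let $n$ be a large index of the subsequence. For each integer vector $g$ with $\eta(\xi-g/n)>0$, take a source of shape $nm$ that mentions all free variables. Fix its other variables so that its record is $g+u$. This is possible because $g/n$ stays in a compact subset of the interior of the box.

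Give this source the multiplicity $n^{1-\kappa}\eta(\xi-g/n)$. By a shift of the index and Taylor's formula, the vector of total votes is
$$n^{1-\kappa}\sum_g\eta\Big(\xi-\frac gn+\frac un\Big)W\Big(\frac gn\Big)=\theta_n+n^{-\kappa}\sum_g(u\cdot\nabla\eta)\Big(\xi-\frac gn\Big)W\Big(\frac gn\Big)+O(1/n),$$
where $\theta_n$ does not depend on $u$. By weak-* convergence and the uniform continuity of $\nabla\eta$, the middle term tends to $Ju$. There are finitely many $u$, so one large $n$ works for all. It remains to round the multiplicities to rationals and to cancel $\theta_n$ with one bias for each kind. ∎

The limit $V$ could ignore what the assessor does on exceptional points. The next lemma shows that this does not matter unless the assessor amplifies.

**Lemma 9.** Suppose that the assessor does not amplify.

1. If all slope matrices are symmetric, it has a potential.
2. If no slope matrix has a negative entry, it is isotone.
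3. If it is responsive, some slope matrix has a positive diagonal entry.

*Proof.* Since gates of bounded load have bounded fan-out, Lemma 6 gives for each $\varepsilon>0$ an $L$ such that
$$y_l-x_l>L\max_{k\ne l}|y_k-x_k|\quad\text{implies}\quad W_l(y)>W_l(x)-\varepsilon.$$
Let $x$ be rational and let $x+\beta e_l\in B_m$. If $\beta>0$, the premise holds for all $y$ near $x+\beta e_l$. If $\beta<0$, it holds there with $x$ and $y$ exchanged. Passing to the limit, almost everywhere in a neighborhood of $x+\beta e_l$ in $B_m$,
$$V_l\ge W_l(x)-\varepsilon\ \text{ if }\beta>0,\qquad V_l\le W_l(x)+\varepsilon\ \text{ if }\beta<0.\tag{3}$$

For the first claim, symmetry says that $V$ has zero curl in the sense of distributions. Since the box is convex and $V$ is bounded, $V$ is the gradient of a Lipschitz function $\Phi$, which extends to the closed box. By (3) and continuity, $\Phi$ has slope at least $W_l(x)-\varepsilon$ near each point of the segment that follows $x$ in direction $e_l$. It has slope at most $W_l(x)+\varepsilon$ along the segment that precedes $x$. Since $\varepsilon$ is arbitrary, $\Phi$ is a potential.

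For the second claim, let $x\le y$ and $\beta=(y_l-x_l)/2>0$. Move $x+\beta e_l$ and $y-\beta e_l$ by the same small fraction of the way to the center of the box. This gives interior points $\xi\le\xi'$. For $\eta$ supported close enough to zero, (3) and the hypothesis give
$$W_l(x)-\varepsilon\le(V_l*\eta)(\xi)\le(V_l*\eta)(\xi')\le W_l(y)+\varepsilon.$$

For the third claim, let $x,y,k$ witness responsiveness. Obtain $\xi$ and $\xi'$ in the same way from $x-\beta e_k$ and $y+\beta e_k$, with $\beta>0$ small. For small $\varepsilon$, (3) gives $(V_k*\eta)(\xi)<(V_k*\eta)(\xi')$. Since $\xi'-\xi$ is a positive multiple of $e_k$, the derivative $\partial_k(V_k*\eta)$ is positive somewhere between them. ∎

### 5.3 The characterization

**Theorem 3.** Consider sources of literals without constraints, costs that add over formulae, a proportional assessor, and weights between two positive constants. Every scenario has a weakly stable assessment if and only if the assessor has a potential or is isotone. If it satisfies neither condition and is responsive, deciding whether a scenario has a weakly stable assessment is NP-hard.

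*Proof.* Sufficiency is Lemma 3. Suppose that neither condition holds. If the assessor is not monotone, it is not responsive and Lemma 4 applies. If it is monotone and amplifies, Lemma 7 applies. Assume therefore that it is monotone and does not amplify.

Call a $2\times2$ matrix $M$ *available* if the following holds for all disjoint groups $P$ and $Q$ of variables. There are networks with free variables $P\cup Q$ that give a common vote to each group, and the pair of votes approximates $M(p,q)^{\mathsf T}$ to any prescribed precision. Here $p$ and $q$ count the true variables of $P$ and $Q$.

Available matrices are closed under nonnegative combinations and under exchanging the groups. By Lemma 8, they include the $2\times2$ principal submatrices of slope matrices. By Lemma 9, one such submatrix $M'$ is asymmetric, and one such submatrix $M''$ has a negative entry, necessarily off the diagonal.

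Let $M=M''$ if $M''$ is asymmetric. Otherwise let $M=M'+\lambda M''$ with $\lambda$ large. After possibly exchanging the groups,
$$M_{12}<0,\qquad M_{12}<M_{21},\qquad M_{11},M_{22}\ge0.$$

*Case 1: some slope matrix has a positive diagonal entry.* Giving both groups the corresponding kind shows that the all-ones matrix is available. Adding $|M_{12}|$ times this matrix to $M$ gives an available matrix
$$\begin{pmatrix}A&0\\D&E\end{pmatrix}\qquad\text{with }A,D,E>0.$$

Let $P$ consist of two inputs and internal variables $z_1,\dots,z_n$. Let $Q$ consist of $\lfloor Dn/(40E)\rfloor$ outputs. Put on $z_j$ a bias close to $-A(j+\frac12)$. With small enough errors, the total vote on $z_j$ is positive if $j\le p-1$ and negative otherwise. If the internal variables are stable, the number $y$ of true ones thus satisfies
$$y=\min(n,\max(0,p-1)).$$
With false inputs $p=y$, which forces $y=0$. With true inputs $p=y+2$, which forces $y=n$. In both cases the resulting assignment does make the internal variables stable.

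Put on $Q$ a bias close to $-D(n+2)/2$, and scale the whole network by a rational close to $2/(D(n+2))$. The term $Eq$ then contributes at most $1/20$, up to rounding, so the network is a copier. Its load is at most $2A/D+1$, and its fan-out grows without bound with $n$. The assessor amplifies, contrary to the assumption.

*Case 2: all slope matrices have zero diagonal.* By Lemma 9 the assessor is not responsive, so only a counterexample is needed. The diagonal of $M$ is zero. Identify false and true with 0 and 1.

If $M_{21}>0$, take $P=\{u\}$ and $Q=\{v\}$. Biases make their votes close to $M_{12}(v-\frac12)$ and $M_{21}(u-\frac12)$. Stability requires both $u\ne v$ and $v=u$.

If $M_{21}\le0$, then $|M_{21}|<|M_{12}|$. Use $M$ on the pairs $(u_j,u_{j+1})$ of three variables, with indices modulo 3. Biases make the vote on $u_j$ close to
$$M_{12}\big(u_{j+1}-\tfrac12\big)+M_{21}\big(u_{j-1}-\tfrac12\big).$$
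Each variable must differ from the next, which is impossible. ∎

The theorem is easy to apply. If a potential exists, the terms $\beta W_k(x)$ have a sum of at most zero along every closed path parallel to the axes.

**Example 1.** Give weight 2 to reliable sources and weight 1 to the others. Suppose first that a source is reliable when at least 90% of its literals are right. If $j$ of its $N$ literals are right, $j+\max(0,j-0.9N)$ is a potential. Stable assessments always exist.

Suppose instead that 90% is required separately of its positive and its negative literals. With 20 literals of each polarity, let the numbers of right ones follow the path
$$(18,18),\ (18,20),\ (17,20),\ (17,18),\ (18,18).$$
The sum is $4-2-2+1>0$, so there is no potential. The assessor is responsive. It is not isotone, since the vote of the positive literals drops from $x=(18,0)$ to $y=(20,20)$. Stable assessments may not exist, and deciding whether they do is NP-complete.

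**Example 2.** Let positive and negative literals vote $3$ and $-1$ when at least half of the variables of the source are true, and $1$ and $-2$ otherwise. This assessor is isotone. For $m=(3,3)$, the path $x=(0,0),(0,3),(2,3),(2,0),(0,0)$ has sum $-6+6+3-2>0$. The isotone case therefore cannot be removed from the theorem.

The second example treats true and false differently. Call an assessor *blind to polarity* if kinds come in opposite pairs, and negating a variable in both the source and the model changes no weight.

**Corollary 2.** Under the assumptions of Theorem 3, an assessor blind to polarity guarantees a weakly stable assessment if and only if it has a potential.

*Proof.* It suffices to give a potential in the isotone case. Let $x_l<y_l$, and realize $x$ and $y$ by two models after scaling. Negate the variables that are true in the first model and false in the second. Some variable of kind $l$ still goes from false to true, and its votes are unchanged. Isotonicity gives $W_l(x)\le W_l(y)$, whatever the other coordinates are.

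Let $f_l$ be a nondecreasing real extension of $s\mapsto W_l(se_l)$. It is at least $W_l(x)$ above $x_l$ and at most $W_l(x)$ below $x_l$. Hence $\sum_l\int_0^{x_l}f_l$ is a potential. ∎

## 6 Qualitative mergers

Merging by maxsets compares models by inclusion rather than by a sum. This section returns to arbitrary formulae and constraints, and covers mergers of this type.

The *profile* $v_i(I)$ lists the pairs (kind, distance) of the formulae of $S_i$ in a fixed order. An assessor applies to a profile through its record.

**Definition 6.** A *qualitative merger* is a family $\mathcal P$ of nonempty finite multisets of triples (level, profile, profile), closed under multiset union. Under an assessment, $J$ *beats* $I$ if the triples $(t_i,v_i(I),v_i(J))$ form a member of $\mathcal P$. The selected models are those of $\mu$ that no model of $\mu$ beats.

Closure says that if two groups of sources both strictly prefer $J$ to $I$, so does their union. Weighted sums, weighted maxima and lexicographic comparisons all satisfy it.

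**Theorem 4.** Fix a qualitative merger and an assessor $a$. Every scenario has a weakly stable assessment if and only if every finite set $R$ of profiles admits a function $\varphi:R\to\mathbb R^h$, for some $h$, with the following property. In every scenario with profiles in $R$, if $J$ beats $I$ under the assessment that agrees with $I$, then
$$\sum_i\varphi(v_i(J))<_{\rm lex}\sum_i\varphi(v_i(I)).$$

*Proof.* If $\varphi$ exists, a model with the least sum is unbeaten under the assessment that agrees with it.

Conversely, consider the members of $\mathcal P$ made of triples $(a(v_i),v_i,v_i')$, where $v_i,v_i'\in R$ have the same list of kinds. Let $G\subseteq\mathbb Z^R$ be the set of their vectors $\sum_i(e_{v'_i}-e_{v_i})$. It is closed under addition.

If $0\in G$, some such member has $v_i'=v_{\pi(i)}$ for a permutation $\pi$. By Lemma 1, there is a scenario whose models form a cyclic sequence $I_j$, where source $i$ has profile $v_{\pi^j(i)}$ in $I_j$. Comparing $I_j$ with $I_{j+1}$, under the assessment that agrees with $I_j$, always gives this same member of $\mathcal P$. No assessment is weakly stable. Hence $0\notin G$.

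If zero were a convex combination of vectors of $G$, it would be a rational one, and clearing denominators would put it in $G$. The convex hull of $G$ therefore excludes zero, and some nonzero linear function $f_1$ is at most zero on it. Repeat the argument on the part of the hull in the kernel of $f_1$, and continue until no part is left. Extend the resulting functions $f_1,\dots,f_h$ linearly to $\mathbb R^R$. On each vector of $G$, some of them is nonzero and the first nonzero value is negative. Set $\varphi(v)=(f_1(e_v),\dots,f_h(e_v))$. ∎

Merging by maxsets uses one kind, the drastic distance and totally ordered levels. A model $J$ beats $I$ if, at the highest level where they satisfy different formulae, $J$ satisfies a strict superset. This is a qualitative merger. Without constraints it selects the models of the maxsets of the ordered partition, as in [12].

**Corollary 3.** With any number of classes, merging by maxsets under constraints always has a weakly stable partition if and only if the assessor never lowers a source when one more of its formulae is satisfied.

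*Proof.* If it does lower one, let two sources exchange the two nested profiles between two models. In each model, the source of higher level prefers the other model, so no partition is weakly stable.

Otherwise, let $N_t(I)$ count the formulae satisfied by $I$ in the sources that have level $t$ in $I$. Suppose that $J$ beats $I$ at level $t$ under the assessment that agrees with $I$. The sources above $t$ keep their profiles, so no count above $t$ decreases. The sources at level $t$ lose no formula, and one of them gains some. If one of them rises, a count above $t$ increases. If none rises, $N_t$ increases. The negated counts, listed from the highest level, give the sum required in Theorem 4. ∎

## 7 Directions

**Many-valued variables.** Theorem 3 concerns propositional variables. Crowdsourcing often uses three or more labels [1, 10]. It is open whether a potential is then necessary for all rules that treat the labels symmetrically.

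**Small sources.** The gates of Section 5 use large sources and rely on proportionality. Sources of literals of bounded size may allow further rules.

**Joint assessment.** A rule such as "discard the worst tenth of the sources" is not a check in the sense of Definition 2. Neither is the variant in [12] that assesses sources from a whole ordering of the models. These rules are not characterized here.

## 8 Conclusions

The merger and the assessment of reliability cannot be designed independently. Under the assumptions of Theorems 1, 3 and 4, and apart from the isotone rules for literals, a fixpoint is guaranteed only when one objective underlies both. That objective applies the same function to every source and adds the results. It thus defines an equal-reliability merging operator in the style of [9], whose results always pass the check.

The closest work is that of Liberatore [12], later published in revised form [13]. The definitions referred to here are those of [12], which proves existence for particular rules and gives only an example for weighted merge. A later article [14] accepts all weights without a check. Singleton and Booth [18] infer the expertise of sources from postulates. Everaere, Konieczny and Marquis [2] interpret merging operators as maximum likelihood estimators. Estimating truth and reliability from one objective goes back to Dawid and Skene [1] and is common in truth discovery [11]. In those works the objective is a design choice, whereas here it follows from the existence of fixpoints.

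Several ingredients are borrowed. Lemma 2 is due in substance to Rockafellar and Rochet [16, 17]. Lemma 3 uses the standard energy and lattice arguments [8, 19]. The separation in Theorem 4 is in the tradition of Young [20].

The question of which local rules guarantee an equilibrium in every instance comes from game theory. It was studied for congestion games [5], cost sharing [4] and resource graph games [6], where symmetric mutual influence is also necessary. Odd cycles and NP-hardness appear in the dichotomy for directed public goods games [15]. Those results concern Nash equilibria, where a player compares the payoffs before and after a move, and use potentials in the sense of [7]. Here both values of a variable are evaluated with weights computed from its current value. The gates of Section 5 are needed to overcome this self-confirmation.
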